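\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,framed}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\textnormal{Regret}}

\title{A Counting Proof of the Memory-Regret Lower Bound\\ for Streaming Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study streaming bandits with $K$ arms, horizon $T$, $B$ passes and memory for $M$ arms. The main theorem of Li, Zhang, Wang and Li (2023) states that $M=o(K/B)$ forces regret $\Omega((TB)^{\alpha}K^{1-\alpha})$, where $\alpha=2^B/(2^{B+1}-1)$. We give a short proof that the worst-case regret is at least $T^{\alpha}K^{1-\alpha}/2048$ for all $B\ge1$, $T\ge K$ and $M\le K/(2B)$. It uses one counting argument and Pinsker's inequality, with no induction over passes. This proves their theorem whenever $B$ is bounded. For unbounded $B$ their statement has an extra factor $B^\alpha$, and we show that it is false: an algorithm storing $\lceil\log_2K\rceil+2$ arms has expected regret at most $2600\,T^{\alpha}K^{1-\alpha}$. Our bound is therefore the correct form of the theorem, sharp up to an absolute constant.
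\end{abstract}

\section{Introduction}

In the stochastic multi-armed bandit problem, a learner pulls one of $K$ arms in each of $T$ rounds and tries to earn nearly as much as the best arm would. If every arm is always available, the minimax regret is $\Theta(\sqrt{KT})$. In the streaming version, the arms go by $B$ times, and the learner can pull only the at most $M$ arms that it currently stores. The question is how much regret this restriction adds.

Agarwal, Khanna and Patil \cite{AKP22} showed that the right exponent of $T$ is $\alpha=2^B/(2^{B+1}-1)$. Wang \cite{Wan23} determined the dependence on $K$ for one pass. For $1\le B\le\log\log T$ and $M=o(K/B)$, Li, Zhang, Wang and Li \cite[Theorem~1]{LZWL23} stated the worst-case lower bound
\begin{equation}\label{eq:claim}
\Omega\big(B^{\alpha}\cdot T^{\alpha}K^{1-\alpha}\big).
\end{equation}
He, Ye and Zhang \cite{HYZ25} later treated every $M<K$, for large $T$ and up to a logarithmic factor. All three multi-pass arguments follow the learner from one pass to the next and control what it has learned in each.

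\begin{table}[t]
\centering
\caption{Worst-case lower bounds for streaming bandits, with $L=T^\alpha K^{1-\alpha}$. The bound of \cite{HYZ25} is specialized to $M\le K/2$.}
\vspace{0.08in}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
 & \textbf{Bound} & \textbf{Memory} & \textbf{Method}\\ \hline
\cite{AKP22} & $\Omega(4^{-B}T^\alpha)$ & $o(K/B^2)$ & round elimination\\ \hline
\cite{LZWL23} & $\Omega(B^\alpha L)$, false as $B\to\infty$ & $o(K/B)$ & arm identification in each pass\\ \hline
\cite{HYZ25} & $\Omega(L/\log^{1-\alpha}(KB))$, large $T$ & $K/2$ & arm retention in each pass\\ \hline
Theorem~\ref{the:worst} & $L/2048$, all $T\ge K$ & $K/(2B)$ & counting\\ \hline
\end{tabular}
\end{table}

\paragraph{Our Contributions.}
We prove the lower bound without looking at individual passes (Theorem~\ref{the:worst}). We cut the horizon into $B+1$ fixed intervals. Each arm is read only $B$ times, so a typical arm goes unpulled for a whole interval, and the textbook change of measure turns this into regret. Every hard instance has a single biased arm, and all are compared with the same instance of fair coins. The result is $\Omega(T^\alpha K^{1-\alpha})$ with an absolute constant, which is \eqref{eq:claim} for bounded $B$.

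We do not obtain the factor $B^\alpha$ for unbounded $B$, because no proof can. Theorem~\ref{the:upper} matches our bound up to an absolute constant, using logarithmic memory. It refutes \eqref{eq:claim}, and also the bound $\Omega(\sqrt{KT\log\log T})$ that \cite{LZWL23} derive from it. An upper bound of the same rate is already stated in \cite{HYZ25}. We include a short proof with an explicit constant because the refutation depends on uniformity in $B$. The lower bound does not use it.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$. Throughout,
\[
\alpha=\frac{2^B}{2^{B+1}-1},\qquad
\theta=\Big(\frac TK\Big)^{1/(2^{B+1}-1)},\qquad
L=T^\alpha K^{1-\alpha}=\sqrt{\theta KT}.
\]

\section{Problem Setup}

Each arm $x\in[K]$ has an unknown reward distribution on $[0,1]$ with mean $\mu_x$. Let $\mu^*=\max_x\mu_x$ and $\Delta_x=\mu^*-\mu_x$. In round $t\in[T]$ a possibly randomized algorithm $\mathcal A$ pulls an arm $x_t$ and sees a fresh sample $r_t$ from it. Its regret is $\Reg(\mathcal A)=\sum_{t=1}^T\Delta_{x_t}$.

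The stream consists of $B$ passes, each listing every arm once. The memory starts empty and holds at most $M\ge1$ arms. Before each round, the algorithm may discard arms and read further arms from the stream at no cost. It must then pull a stored arm.

In the model of \cite{LZWL23}, the order is adversarial and the statistics of a discarded arm are lost. Our upper bound obeys both rules. Our lower bound needs neither: we fix any order in advance, for example $1,\dots,K$ in every pass, and let the algorithm know it and remember everything. Its actions up to and including the pull in round $s+1$ are then determined by the \emph{history} $H_s$, which consists of its random seed and $r_1,\dots,r_s$.

\section{Worst-Case Lower Bound}

\begin{theorem}\label{the:worst}
Let $T\ge K$, $B\ge1$ and $BM<K$. For every $B$-pass algorithm $\mathcal A$ that stores at most $M$ arms, there is an instance with Bernoulli rewards on which
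\[
\E[\Reg(\mathcal A)]\ \ge\ \frac1{512}\Big(1-\frac{BM}{K}\Big)^2\,T^{\frac{2^B}{2^{B+1}-1}}K^{\frac{2^B-1}{2^{B+1}-1}}.
\]
In particular, the right side is at least $L/2048$ if $M\le K/(2B)$.
\end{theorem}

Say that an interval of rounds \emph{skips} an arm if the arm is never pulled during that interval. The proof counts skips in two ways. A streaming algorithm must make many skips, because it cannot read the arms often enough. An algorithm with low regret can make only a few. Indeed, after $s$ rounds it knows a typical mean only to within $\sqrt{K/s}$, so skipping that arm for the next $\ell$ rounds risks regret $\ell\sqrt{K/s}$.

\subsection{Two Bounds on Skipped Arms}

The first lemma is the only place where passes and memory enter.

\begin{lemma}[Many skips]\label{lem:count}
Partition $[T]$ into $B+1$ intervals. In every run of $\mathcal A$ there are at least $K-BM$ pairs $(I,x)$ such that interval $I$ skips arm $x$.
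\end{lemma}

Of the $(B+1)K$ pairs, reading can serve at most $BK$, and carrying arms across the $B$ boundaries can serve at most $BM$. Appendix~\ref{app:count} spells this out. For the opposite bound we use the classical instances of \cite{ACFS02}.

\begin{framed}
\noindent\textbf{Instances.} Under $\PP_0$, every arm is Bernoulli$(\frac12)$. Given $\epsilon\in(0,\frac14]$ and $x\in[K]$, under $\PP_x$ arm $x$ is Bernoulli$(\frac12+\epsilon)$ and every other arm is Bernoulli$(\frac12)$.
\end{framed}

We write $\E_0$ and $\E_x$ for the corresponding expectations. Only finitely many values of $\epsilon$ will be used, and they do not depend on $\mathcal A$. Let $R$ be the largest expected regret of $\mathcal A$ on the resulting instances.

\begin{lemma}[Change of measure]\label{lem:kl}
If $f_1,\dots,f_K$ are functions of $H_s$ with values in $[0,1]$, then
\[
\frac1K\sum_x\E_0[f_x]\ \le\ \frac1K\sum_x\E_x[f_x]+2\epsilon\sqrt{s/K}.
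\]
\end{lemma}

This is the standard consequence of Pinsker's inequality from \cite{ACFS02}, and we reprove it in Appendix~\ref{app:kl}. Now let $q(I)=\frac1K\sum_x\PP_0[I\text{ skips }x]$. This quantity does not depend on $\epsilon$, so we may choose a different $\epsilon$ for each interval.

\begin{lemma}[Few skips]\label{lem:skip}
If at most $s$ rounds precede the interval $I$, then
\[
q(I)\ \le\ \frac{R}{\epsilon|I|}+2\epsilon\sqrt{s/K}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:skip}. The rounds inside $I$ add nothing to the second term, because a run that skips $x$ sees only fair coins there.

\subsection{The Intervals for the Worst-Case Lower Bound}

\begin{proof}[Proof of Theorem~\ref{the:worst}]
Let $\eta=1-BM/K$. We show that $R\ge\eta^2L/512$.

\emph{Case $\theta\ge32$.} For $0\le j\le B+1$ put $s_j=16^j\,\theta^{1-2^j}\,T$. Then $s_0=T$ and $s_{B+1}=16^{B+1}K$, and for $0\le j\le B$,
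\begin{equation}\label{eq:grid}
\frac{s_{j+1}}{s_j}=16\,\theta^{-2^j}\le\frac12,
\qquad
s_j\sqrt{K/s_{j+1}}=\sqrt{16^{j-1}\theta KT}=4^{j-1}L.
\end{equation}
Let $I_j$ be the set of rounds in $(s_{j+1},s_j]$ for $0\le j<B$, and let $I_B$ be the set of rounds in $(0,s_B]$. These intervals partition $[T]$. At most $s_{j+1}$ rounds precede $I_j$, and $|I_j|\ge s_j/2-1\ge s_j/4$.

Apply Lemma~\ref{lem:skip} to $I_j$ with $s=s_{j+1}$ and
\[
\epsilon_j=\eta\,2^{-j-3}\sqrt{K/s_{j+1}}\le\tfrac18 .
\]
By \eqref{eq:grid} we have $\epsilon_j|I_j|\ge\eta\,2^{j-7}L$, so
\[
q(I_j)\le2^{-j}\Big(\frac{128R}{\eta L}+\frac\eta4\Big).
\]
Taking expectations under $\PP_0$ in Lemma~\ref{lem:count} now gives
\[
\eta\ \le\ \sum_{j=0}^Bq(I_j)\ \le\ \frac{256R}{\eta L}+\frac\eta2 .
\]
Hence $R\ge\eta^2L/512$.

\emph{Case $\theta<32$.} Here $L<6\sqrt{KT}$, so the classical bound suffices. Apply Lemma~\ref{lem:kl} with $s=T$ and $\epsilon=\frac18\sqrt{K/T}$, letting $f_x$ be the fraction of rounds in which $x$ is not pulled. The left side is $1-1/K\ge\frac12$, since $K>BM\ge1$. Also $\E_x[f_x]\le R/(\epsilon T)$. Thus $\frac12\le R/(\epsilon T)+\frac14$, and $R\ge\sqrt{KT}/32\ge L/192$.
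\end{proof}

The factor $16^j$ in $s_j$ makes the bounds on $q(I_j)$ decay geometrically, which is why the constant does not depend on $B$. The hypothesis $T\ge K$ excludes only a trivial range. For $T<K$ the regret is at most $T$, and the argument of the second case with $\epsilon=\frac18$ gives $R\ge T/32$.

\section{Upper Bound}

We next show that the rate in Theorem~\ref{the:worst} cannot be improved.

\begin{theorem}\label{the:upper}
Let $T\ge K\ge2$ and $B\ge1$. Algorithm~\ref{alg:ko} makes at most $B$ passes and stores at most $\lceil\log_2K\rceil+2$ arms. For every instance and every order of arrival,
\[
\E[\Reg(\mathcal A)]\le2600\,T^{\alpha}K^{1-\alpha}.
\]
\end{theorem}

The algorithm and its analysis are in Appendix~\ref{app:ub}. Each pass is a knockout tournament. The previous champion joins every match, which keeps the regret of the match low.

\begin{corollary}\label{cor:false}
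The bound \eqref{eq:claim} is false with a constant independent of $B$. It remains false if $B^\alpha$ is replaced by any unbounded function of $B$.
\end{corollary}

\begin{proof}
For each $B\ge2$, take any $T$ with $\log\log T\ge B$ and let $K=\lfloor\sqrt T\rfloor$. As $B\to\infty$, Algorithm~\ref{alg:ko} stores $O(\log K)=o(K/B)$ arms. Its expected regret is at most $2600L$ on every instance.
\end{proof}

In particular, $B=\lfloor\log_2\log_2T\rfloor$ gives $\theta\le2$, so the regret is $O(\sqrt{KT})$ with no double logarithmic factor.

The factor $B^\alpha$ enters \cite{LZWL23} at their inequality (2), which bounds the minimum of
\[
\frac KB\sum_{p=1}^B\frac{\epsilon_{p-1}}{\epsilon_p^2}+\epsilon_BT .
\]
The value given there is, up to a constant, the value of this sum when its $B+1$ terms are equal. At the stationary point, however, each term is twice the one before it. The sum is then less than twice its last term, and no factor $B+1$ appears.

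\section{Related Work}

\paragraph{Streaming Bandits.}
Regret with bounded arm memory was studied by \cite{LSPY18} for many passes, and by \cite{MPK21,Wan23} for one pass. The lower bound of \cite{AKP22} splits the arms into $B+1$ layers. It shows by induction that the posterior on the remaining layers keeps high entropy after each pass. The argument of \cite{LZWL23} also uses layers. It reduces regret to a sequence of $\epsilon$-optimal arm identification problems, and reduces those to distributed detection.

The closest result to ours is that of \cite{HYZ25}. They use a likelihood argument about retaining the best arm to bound the exploration in each pass, and they construct a harder instance for the next pass. Their theorem covers all $2\le M<K$, which ours does not. It loses a logarithmic factor, assumes that $T\ge K^2$ is sufficiently large, and restricts $B$. In the range $M\le K/(2B)$, Theorem~\ref{the:worst} removes the loss and these restrictions. Its proof replaces the pass-by-pass analysis with Lemma~\ref{lem:count}. It never has to consider when a pass ends, which arms are retained, or what the learner has inferred from earlier passes.

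\paragraph{Batches and Switches.}
Grids with doubly exponential spacing are familiar from batched bandits \cite{PRCS16}. We borrow from \cite{GHRZ19} the idea of testing an adaptive learner against a fixed grid, with one gap for each interval. Their bound for adaptive batches loses the square of the number of batches, and our geometric weights avoid the analogous loss. Simchi-Levi and Xu \cite{SX19} obtain the same exponents under a budget on switches, where the learner likewise cannot visit all arms many times. These theorems do not apply directly here, since a streaming learner sees every reward at once and switches freely among its stored arms. A different model, which limits both batches and bits of memory, is studied in \cite{HLZH26}.

\paragraph{Pure Exploration Setting.}
Our algorithm is assembled from known ideas. Knockout tournaments with longer matches in later rounds appear in \cite{FOPS17}, and multi-level streaming tournaments appear in \cite{AW20}. Wang \cite{Wan23} used the latter to obtain optimal expected regret in one pass. Tracking the champion's \emph{expected} gap across passes is due to \cite{HYZ25}. For $T\ge(K+1)^2$ and $B$ up to about $\log\log T$, their Theorem~1 states regret $O(L)$ with about $\log^*K$ stored arms. Read with a constant independent of $B$, that statement already conflicts with \eqref{eq:claim}.

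\section{Discussion and Conclusion}

For $T\ge K$ and $\lceil\log_2K\rceil+2\le M\le K/(2B)$, the minimax regret of streaming bandits is $\Theta(T^\alpha K^{1-\alpha})$ with absolute constants. The lower bound uses the stream only through the fact that at most $BK$ reads occur. It therefore also holds for a learner that chooses which arm to read next, or that deletes arms from later passes. The count gives nothing once $M\ge K/B$, and it would be interesting to find an equally short proof for the larger memories treated in \cite{HYZ25}. We have not examined the instance-dependent bound of \cite{LZWL23}.

\appendix

\section{Proofs for the Worst-Case Lower Bound}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

Regard each read as part of the round that it precedes. If $x$ is pulled during $I$, then either $x$ is read during $I$, or $x$ is in memory when $I$ begins. The first alternative holds for at most $BK$ pairs $(I,x)$, since there are at most $BK$ reads. The second holds for at most $BM$ pairs, since the earliest interval begins with empty memory. This leaves at least $(B+1)K-BK-BM=K-BM$ pairs. \qed

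\subsection{Proof of Lemma~\ref{lem:kl}}\label{app:kl}

Let $N_x$ be the number of pulls of $x$ in the first $s$ rounds. The Kullback--Leibler divergence of Bernoulli$(\frac12)$ from Bernoulli$(\frac12+\epsilon)$ is $-\frac12\ln(1-4\epsilon^2)\le4\epsilon^2$. By the chain rule, the laws of $H_s$ satisfy $\mathrm{KL}(\PP_0\,\|\,\PP_x)\le4\epsilon^2\,\E_0[N_x]$. Pinsker's inequality gives
\[
\E_0[f_x]-\E_x[f_x]\le\sqrt{\tfrac12\mathrm{KL}(\PP_0\,\|\,\PP_x)}\le2\epsilon\sqrt{\E_0[N_x]}.
\]
Average over $x$, using $\sum_xN_x=s$ and the concavity of the square root. \qed

\subsection{Proof of Lemma~\ref{lem:skip}}\label{app:skip}

We may assume that exactly $s$ rounds precede $I$. Given $H_s$, the pulls during $I$ are determined by the string of $|I|$ rewards seen there. Let $f_x$ be the fraction of the $2^{|I|}$ strings for which $I$ skips $x$. Each such string involves only arms other than $x$, so it has conditional probability $2^{-|I|}$ under both $\PP_0$ and $\PP_x$. Hence
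\[
\E_0[f_x]=\PP_0[I\text{ skips }x],\qquad
\E_x[f_x]=\PP_x[I\text{ skips }x]\le\frac{R}{\epsilon|I|}.
\]
The inequality holds because, under $\PP_x$, a run in which $I$ skips $x$ has regret at least $\epsilon|I|$. Now apply Lemma~\ref{lem:kl}. \qed

\section{Algorithm and Proof of Upper Bound}\label{app:ub}

\subsection{Algorithm Description}

We use the standard guarantee for Exp3, and only for three arms.

\begin{fact}[{\cite[Theorem~3.1]{BC12}}]\label{fact:exp3}
Run Exp3 for $n$ rounds on $k$ arms with rewards in $[0,1]$, using learning rate $\sqrt{2\ln k/(nk)}$. Its expected total reward is at least that of any fixed arm minus $\sqrt{2nk\ln k}$. It keeps one weight per arm.
\end{fact}

The procedure $\textsc{Match}(a,b,y,n)$ runs Exp3 for $n$ rounds on the stored arms $a,b,y$, treating repeated arms as separate copies. Its \emph{winner} $w$ is the arm pulled in a uniformly random one of these rounds, chosen in advance. Conditionally on everything before the match, its expected regret per round equals $\E[\Delta_w]$. Since $\sqrt{6\ln3}<3$, Fact~\ref{fact:exp3} gives
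\begin{equation}\label{eq:match}
\E[\Delta_w]\le\min\{\Delta_a,\Delta_b,\Delta_y\}+3/\sqrt n .
\end{equation}

Let $h=\lceil\log_2K\rceil$. For $0\le j\le B+1$, put $u_j=4^{-j}\,\theta^{1-2^j}\,T/K$ and $n_j=\lceil u_j\rceil$. The sequence $u_j$ is decreasing, and
\begin{equation}\label{eq:u}
Ku_0=T,\qquad u_{B+1}=4^{-B-1}<1,\qquad \frac{Ku_j}{\sqrt{u_{j+1}}}=2^{1-j}L\quad(0\le j\le B).
\end{equation}

\begin{algorithm}[ht]
\caption{Multi-Pass Knockout (stopped after $T$ pulls)}\label{alg:ko}
\begin{algorithmic}[1]
\STATE Let $y$ be a copy of the first arm of the stream. This arm also enters the first tournament.
\FOR{$j=B,B-1,\dots,1$, omitting every $j$ with $n_j=1$}
\FOR{each arm $x$ of one pass, followed by $2^h-K$ copies of $y$}
\STATE Store $x$ as a contestant of height $0$.
\WHILE{two contestants $a,b$ have the same height $l-1$}
\STATE Replace them by the winner of $\textsc{Match}(a,b,y,l^3n_j)$, with height $l$.
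\ENDWHILE
\ENDFOR
\STATE Remove the sole remaining contestant and make it the new $y$.
\ENDFOR
\STATE Pull $y$ in all remaining rounds.
\end{algorithmic}
\end{algorithm}

Just before a new contestant arrives, there is at most one contestant of each height $0,\dots,h-1$. Together with the newcomer and $y$, at most $h+2$ arms are stored. Apart from their heights and Exp3 weights, the algorithm keeps only a constant number of counters.

\subsection{Theoretical Analysis}

Regret is nonnegative in each round. We may therefore analyze a longer run that completes every tournament and then pulls $y$ another $T$ times. Let $\delta_j$ be the expected gap of $y$ after stage $j$, and let $\delta_{B+1}$ be its initial expected gap. An omitted stage leaves $y$ unchanged.

We first claim that
\begin{equation}\label{eq:gap}
\delta_j\le9/\sqrt{n_j}\qquad(1\le j\le B+1).
\end{equation}
This is trivial when $n_j=1$, which covers $j=B+1$ and the omitted stages. Otherwise, follow the path in the tournament tree from the leaf of a best arm to the root. This path is determined when that arm is read, and all its matches are played afterwards. By \eqref{eq:match}, the match at height $l$ adds at most $3/\sqrt{l^3n_j}$ to the expected gap along the path. Since $\sum_{l\ge1}l^{-3/2}<3$, \eqref{eq:gap} follows.

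Now consider a stage $j$ that is played. It has $2^{h-l}\le2K\,2^{-l}$ matches at height $l$, so its number of rounds is at most
\[
2Kn_j\sum_{l\ge1}l^32^{-l}=52Kn_j .
\]
The previous champion takes part in every match. By \eqref{eq:match}, \eqref{eq:gap} and $n_j\ge n_{j+1}$, each match has expected regret per round at most
\[
\delta_{j+1}+3/\sqrt{n_j}\le12/\sqrt{n_{j+1}} .
\]
Since the stage is played, $u_j>1$ and so $n_j\le2u_j$. By \eqref{eq:u}, the expected regret of the stage is at most
\[
\frac{624\,Kn_j}{\sqrt{n_{j+1}}}\le\frac{1248\,Ku_j}{\sqrt{u_{j+1}}}=1248\cdot2^{1-j}L .
\]
Summing over $j\ge1$ gives at most $2496L$. The final $T$ pulls cost $T\delta_1\le9Ku_0/\sqrt{u_1}=18L$ in expectation. The total is less than $2600L$, which proves Theorem~\ref{the:upper}. \qed

\end{document}
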